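# The Disjoint-Splitting Bound Is an Optimal Efficient Privacy Accountant for Random Model Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training each sample on one of $d$ secretly chosen submodels amplifies differential privacy. Dong, Chen and Özgür (2025) showed that drawing the submodel from a mixture of partitions is at least as private as using one fixed partition. They suggested that the additional randomness should permit a better bound. We determine how much better, for partitions into equal parts and large $d$. At each noise level, the best mixtures reduce the Rényi privacy cost by a factor $\rho\in(1,2]$, and $\rho$ tends to $2$ as the noise decreases. However, it is NP-hard to distinguish mixtures that gain almost the whole factor $\rho$ from mixtures that gain nothing. The existing bound, which ignores the mixture, therefore has the best approximation ratio of any polynomial-time accountant unless P = NP. This holds at every fixed noise level and Rényi order, and the same separation holds for the $(\epsilon,\delta)$ guarantee of a training run.

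## 1 Introduction

Privacy accounting for DP-SGD (Abadi et al., 2016) usually has two steps. One identifies the worst gradients that a sample could produce, and then evaluates a divergence between two explicit distributions. Recent work on structured data sampling has made the second step increasingly precise (Feldman & Shenfeld, 2025; Schuchardt & Kalinin, 2026) and has compared sampling schemes (Dong & Özgür, 2026). In that work, the first step has a simple answer.

Dong, Chen and Özgür (2025), henceforth DCO, introduced amplification by *model* partitioning. Here a sample's gradient is supported on a secret submodel and may depend on that submodel arbitrarily. For a fixed partition into $d$ parts, the worst case consists of $d$ orthogonal gradients. Their Theorem 3.5 carries the resulting *disjoint bound* over to any mixture of partitions, by revealing which partition was drawn. Their Remark 3.6 suggests that keeping this choice secret should tighten the theorem.

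We study how far it can be tightened. Once submodels overlap, the obstacle turns out to be the first step of accounting, finding the worst gradients.

Earlier hardness results in privacy have other sources. Computing optimal composition is #P-hard, but it can be approximated to any accuracy (Murtagh & Vadhan, 2016). Approximating privacy parameters is hard when the mechanism is an arbitrary circuit (Gaboardi et al., 2020). Our mechanism is a clipped Gaussian sum, and our input is an explicit list of partitions.

**Our Contributions:**

**The range of possible gains.** Let $c$ be the clipping norm, $\sigma$ the noise standard deviation, and $t=c^2/\sigma^2$. To leading order in $1/d$, the order-$\alpha$ privacy cost of a mixture of equal partitions lies between $\alpha\kappa/(2d)$ and $\alpha(e^t-1)/(2d)$. Here $\kappa=\kappa(t)<e^t-1$, and neither constant can be improved.

**An exact hardness threshold.** It is NP-hard to tell the two ends of this range apart. Thus no efficient accountant improves on the approximation ratio of the disjoint bound.

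**Unequal submodels.** Without equal sizes, the disjoint bound can lose a factor of order $d$. We give an efficient accountant that approximates the leading term within a factor arbitrarily close to $3$, for any explicit list of submodels.

## 2 Background and Definitions

A *scheme* $\nu$ is the law of a random subset $S\subseteq[m]$ of the model parameters. In each iteration, each sample independently draws a secret $S\sim\nu$ and contributes a gradient supported on $S$, of norm at most $c$. The sum of the gradients is released with noise $\mathcal N(0,\sigma^2I)$. Adjacent datasets differ by adding or removing one sample.

**Definition 2.1.** For $d\ge2$, a *balanced $d$-mixture* is specified by a list of partitions of $[m]$, each into $d$ parts of equal size. The set $S$ is a uniform part of a uniform partition from the list. A *transversal* is a set $Z\subseteq[m]$ that meets every listed part exactly once.

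A *gradient map* assigns to each $S$ a vector $g(S)$ supported on $S$, with $\|g(S)\|_2\le1$. Throughout, we put
$$t=c^2/\sigma^2,\qquad f(x)=e^{tx}-1,\qquad \Lambda=e^t-1 .$$
Let $P_g=\mathbb E_S\,\mathcal N(\sqrt t\,g(S),I)$, $Q=\mathcal N(0,I)$ and $L_g=dP_g/dQ$. The Rényi privacy cost (Mironov, 2017) of one iteration, in the worst case over losses and datasets, is
$$\epsilon_\alpha(\nu)=\max_g\ \max\{D_\alpha(P_g\|Q),\,D_\alpha(Q\|P_g)\}.$$
Indeed, conditioning on the other samples' submodels gives this upper bound. The datasets $\emptyset$ and $\{x\}$ attain it, with the linear loss whose gradient on submodel $S$ is $c\,g(S)$.

Write $\epsilon^{\rm split}_\alpha(d)$ for the cost of a single partition. This is the exact value of the quantity in DCO's equation (1) with $k=1$. The proof of their Theorem 3.5 gives $\epsilon_\alpha(\nu)\le\epsilon_\alpha^{\rm split}(d)$ for every mixture.

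If a transversal $Z$ exists, equality holds, because $g(S)=\mathbf 1_{S\cap Z}$ is uniform on $d$ orthonormal vectors. This map arises from an ordinary linear model with feature vector $c\mathbf 1_Z$.

For independent $S_1,\dots,S_n\sim\nu$, Gaussian integration gives (DCO, Lemma 3.12)
$$\mathbb E_QL_g^n=\mathbb E\prod_{a<b}\bigl(1+f(\langle g(S_a),g(S_b)\rangle)\bigr).\tag{1}$$

**Definition 2.2.** The *leakage* of a gradient map and of a scheme are
$$\chi(g)=\operatorname{Var}_Q(L_g)=\mathbb E f(\langle g(S_1),g(S_2)\rangle),\qquad \chi(\nu)=\max_g\chi(g).$$

Taking coordinatewise absolute values cannot decrease $\chi(g)$, so the maximum is attained by a nonnegative map.

## 3 Main Results

### 3.1 Main Technical Result

We first state the theorem in terms of leakage. Section 3.2 converts it into statements about privacy accounting, and Section 3.3 treats small $d$ and unequal submodels. Section 3.4 derives the theorem from four lemmas, which are proved in the appendix.

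**Theorem 3.1.** *For every $t>0$ there is a constant $\kappa=\kappa(t)$, satisfying*
$$\max\{t,\Lambda/2\}\le\kappa\le(\Lambda+t)/2<\Lambda,\tag{2}$$
*with the following properties.*

*(a) Every balanced $d$-mixture satisfies $\kappa/d\le\chi(\nu)\le\Lambda/d$.*

*(b) Fix $0<\eta<\Lambda-\kappa$ and $d_0$. Given a balanced $d$-mixture with $d\ge d_0$, it is NP-hard to distinguish the following cases.*

- ***No gain:*** *$\nu$ has a transversal. Hence $\chi(\nu)=\Lambda/d$, and $\epsilon_\alpha(\nu)=\epsilon^{\rm split}_\alpha(d)$ for all $\alpha$.*
- ***Full gain:*** *$\chi(\nu)\le(\kappa+\eta)/d$.*

The reduction produces mixtures of both kinds. So $\kappa$ is the infimum of $d\chi(\nu)$ over all balanced mixtures, and the best possible gain is $\rho=\Lambda/\kappa$. Inequality (2) gives the following ranges.

| $\sigma/c$ | $2$ | $1$ | $1/2$ | $\to0$ |
|---|---|---|---|---|
| $\rho$ | $[1.06,1.14]$ | $[1.26,1.72]$ | $[1.86,2]$ | $\to2$ |

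**Remark 3.2.** The closest earlier result is combinatorial. If gradients are restricted to coordinate vectors, maximizing $\chi(g)$ becomes the maximum $1$-mean set cover problem. Cardinal and Dumeunier (2008), using a reduction of Feige, Lovász and Tetali (2004), showed that its approximation threshold is $2$. A privacy guarantee must hold against all gradient maps, and this changes the threshold, since $\rho\le\Lambda/t\to1$ as the noise grows. Our instances must also decompose into equal partitions.

We use the coverage gadget of Feige (1998). Barman, Fawzi and Fermé (2021) use related gadgets to obtain exact thresholds for concave coverage by comparison with independent sampling. As in Raghavendra (2008), our threshold is identified without being evaluated in closed form.

### 3.2 Limits of Privacy Accounting

Leakage determines both Rényi and approximate DP to leading order. Suppose each sample also participates in each iteration independently with probability $\gamma$. Let $\delta_{T,\gamma}(\epsilon;\nu)$ be the least $\delta$ for which $T$ adaptive iterations are $(\epsilon,\delta)$-DP for all losses. Define
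$$\delta_G(\epsilon;v)=\mathbb E(e^N-e^\epsilon)_+,\qquad N\sim\mathcal N(-v/2,v).$$
This is the privacy curve of a Gaussian mechanism. It is continuous and strictly increasing in $v$.

**Proposition 3.3.** *Fix $t>0$, $\alpha>1$ and $\epsilon\ge0$. Uniformly over schemes with $\Pr(i\in S)\le1/d$ for all $i$,*
$$\epsilon_\alpha(\nu)=\tfrac\alpha2\chi(\nu)+O(d^{-3/2}).$$
*If $\gamma/\sqrt d\to0$ and $T\gamma^2/d$ stays bounded, then, with the same uniformity,*
$$\delta_{T,\gamma}(\epsilon;\nu)=\delta_G\bigl(\epsilon;T\gamma^2\chi(\nu)\bigr)+o(1).$$

The second statement is a version of the privacy central limit theorem of Dong, Roth and Su (2022). The proof is in Appendix A.6.

An *accountant* takes a mixture as input and outputs an upper bound on its privacy cost.

**Corollary 3.4.** *Fix $t>0$, $\alpha>1$, $\epsilon\ge0$, $\gamma\in(0,1]$ and a small $\eta>0$. Every balanced $d$-mixture satisfies*
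$$\epsilon^{\rm split}_\alpha(d)\le\bigl(\rho+O(d^{-1/2})\bigr)\,\epsilon_\alpha(\nu).$$
*Unless P = NP, the following statements also hold.*

1. *Every polynomial-time Rényi accountant reports at least $(1-\eta)\epsilon_\alpha^{\rm split}(d)$ on some balanced mixtures, with arbitrarily large $d$, whose true cost is at most $(1/\rho+\eta)\epsilon^{\rm split}_\alpha(d)$.*
2. *For $T=\lceil d/\gamma^2\rceil$ iterations, every polynomial-time accountant reports $\delta\ge\delta_G(\epsilon;\Lambda)-\eta$ on some balanced mixtures whose true $\delta$ is at most $\delta_G(\epsilon;\kappa)+\eta$.*
3. *No polynomial-time auditor finds, for every balanced mixture with a transversal, a gradient map with $\chi(g)\ge(\kappa+\eta)/d$.*

*Proof.* The displayed inequality follows from Theorem 3.1(a) and Proposition 3.3.

For items 1 and 2, apply Theorem 3.1(b) with a smaller $\eta$ and a large $d_0$. By Proposition 3.3, every full-gain instance has the small true cost stated. On no-gain instances, an accountant must report at least $\alpha\Lambda/(2d)-O(d^{-3/2})$ in item 1, and at least $\delta_G(\epsilon;\Lambda)-o(1)$ in item 2. If either item failed, comparing the output with a threshold would separate the two cases.

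For item 3, $\chi(g)$ can be evaluated to the required precision in polynomial time. Such an auditor would therefore solve the problem of Theorem 3.1(b) with $\eta/2$ in place of $\eta$. ∎

By Proposition 3.3, the gap in item 2 corresponds to a factor $\rho$ in the number of iterations that a privacy budget allows.

### 3.3 Few Submodels and Unequal Submodels

The hardness result lets $d$ grow. For each fixed $d$, there is an unconditional limit on any improvement.

**Proposition 3.5.** *For every balanced $d$-mixture, every $t>0$ and every integer $\alpha\ge2$, the cost $\epsilon_\alpha(\nu)$ is at least the forward divergence of disjoint splitting into $2d-1$ submodels.*

Equal sizes matter here. Suppose that $d-1$ of the parts are uniformly random single parameters, and the last part contains all the others. Then $\chi(\nu)\le\Lambda\max_g\|\mathbb Eg\|^2\le\Lambda(1/d+m^{-1/2})^2$. Large gains of this kind can be detected efficiently.

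**Proposition 3.6.** *Fix $t,\eta>0$. For the uniform distribution $\nu$ on any explicit list of subsets, one can compute in polynomial time a number $\hat\chi$ with $\chi(\nu)\le\hat\chi\le(3+\eta)\chi(\nu)$.*

The proofs are in Appendices A.7 and A.8.

### 3.4 Proof Overview of Theorem 3.1

**The constant $\kappa$.** For random vectors $X,Y$ in the nonnegative part of the unit ball, define
$$B(X,Y)=\sum_i\sum_{n\ge1}\frac{t^n}{n!}\,\mathbb EX_i^n\;\mathbb EY_i^n,\qquad B(X)=B(X,X).$$
For independent $X$ and $Y$, this equals $\sum_i\mathbb Ef(X_iY_i)$. By Cauchy–Schwarz, $B(X,Y)^2\le B(X)B(Y)$.

Let $K\subseteq[n]$ contain each coordinate independently with probability $1/k$. We call this scheme *$k$-dropout*. Set
$$\kappa_k=k\sup_{n,h}B(h(K)),\qquad\kappa=\inf_{k\ge2}\kappa_k,$$
where $h$ ranges over nonnegative gradient maps.

**Lemma 3.7.** *This $\kappa$ satisfies (2) and part (a) of Theorem 3.1.*

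**The source of hardness.** A label cover instance is a bipartite graph on $U\cup V$ with a map $\pi_{uv}:[A]\to[R]$ on each edge. Its *value* is the largest fraction of edges satisfying $\pi_{uv}(a_u)=r_v$, over all labels $a_u\in[A]$ and $r_v\in[R]$. We use the following known result.

**Fact** (Feige, Halldórsson, Kortsarz & Srinivasan, 2002; Raz, 1998). *For every $\zeta>0$ and every sufficiently large fixed $\ell$, it is NP-hard to distinguish value $1$ from value at most $\zeta$. This holds for instances with $A=6^\ell$ and $R=3^\ell$, in which vertices of $U$ have degree $2^\ell$, vertices of $V$ have degree $5^\ell$, and every $\pi_{uv}$ is exactly $2^\ell$-to-one.*

These instances are the $\ell$-fold parallel repetitions of the edge-versus-vertex game for gap 3-coloring of 5-regular graphs.

**The scheme.** Fix integers $2\le k\le5^\ell$ and $J\ge1$. A *star* $e=(v,u_1,\dots,u_k)$ consists of a vertex $v\in V$ and an ordered tuple of distinct neighbors of $v$. Put
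$$d=J\,k^R\cdot\#\{\text{stars}\},\qquad \Delta=d/|U|.$$
By regularity, $\Delta=Jk^R2^\ell(5^\ell-1)\cdots(5^\ell-k+1)$. This is an integer, is at least $J$, and does not depend on the instance.

Let $\Gamma$ be a product of cyclic groups of prime order with $|\Gamma|=\Delta$. The model parameters are the elements of $U\times[A]\times\Gamma$.

A *frame* is a pair $(e,\omega)$, where $e$ is a star and $\omega\in\Gamma^{U\times[A]}$. It determines $kR$ disjoint *classes* of parameters,
$$C_{r,j}=\{(u_j,a,\omega_{u_j,a}):\pi_{u_jv}(a)=r\},\qquad r\in[R],\ j\in[k].$$
To draw $S\sim\nu$, choose a uniform frame and an independent uniform $x\in[k]^R$, and put
$$S=\bigcup_{r\in[R]}C_{r,x_r}.$$

**Lemma 3.8.** *The scheme $\nu$ is a balanced $d$-mixture whose list can be computed in polynomial time. If the label cover instance has value $1$, then $\nu$ has a transversal. For every nonnegative gradient map $g$,*
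$$d\chi(g)\le dB(g(S))+\Lambda A^2/J.\tag{3}$$

**Bounding every gradient map.** Suppose now that the value is at most $\zeta$. Fix a nonnegative gradient map $g$, and let $\beta=dB(g(S))$. We linearize the quadratic form $B$ at $g$ by setting
$$F_i(y)=d\,\mathbb Ef(y\,g_i(S)),\qquad \Psi(X)=\max_{y\ge0,\ \|y\|\le1}\ \sum_{i\in X}F_i(y_i).$$
Then
$$\beta=\mathbb E\sum_iF_i(g_i(S))\le\mathbb E\Psi(S).\tag{4}$$

Define $S^\circ$ by choosing a uniform frame and keeping each of its classes *independently* with probability $1/k$. Given the frame, this is $k$-dropout on the classes. The next lemma uses this to bound $\mathbb E\Psi(S^\circ)$.

**Lemma 3.9.** $\mathbb E\Psi(S^\circ)\le\sqrt{\beta\kappa_k}$.

The last lemma says that $\Psi$ can benefit from the dependence among the classes of $S$ only if $g$ encodes a good labeling.

**Lemma 3.10.** *For all $\theta,H>0$, we have $\mathbb E\Psi(S)\le\mathbb E\Psi(S^\circ)+\xi$, where*
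$$\xi=t(4\theta)^{1/4}+\Lambda\sqrt\theta+\Lambda\sqrt{k/H+k^2H^2\zeta/\theta^2}.$$

*Proof of Theorem 3.1.* Lemma 3.7 gives (2) and part (a). Lemma 3.8 maps instances of value $1$ to no-gain mixtures.

For instances of value at most $\zeta$, inequality (4) and Lemmas 3.9 and 3.10 give
$$\beta\le\sqrt{\beta\kappa_k}+\xi\le\tfrac12(\beta+\kappa_k)+\xi .$$
Thus $\beta\le\kappa_k+2\xi$ for every nonnegative $g$. By (3),
$$d\chi(\nu)\le\kappa_k+2\xi+\Lambda A^2/J.$$

Choose $k$ with $\kappa_k\le\kappa+\eta/3$. Next choose $\theta$, then $H$, then $\zeta$, so that $2\xi\le\eta/3$. Choose $\ell$ large enough for the Fact and for $5^\ell\ge k$. Finally, take $J\ge\max\{d_0,3\Lambda A^2/\eta\}$. Then $d\ge d_0$ and $d\chi(\nu)\le\kappa+\eta$. ∎

## 4 Conclusion

Secret randomness in the choice of partition can improve privacy, as DCO expected. For equal submodels, the improvement in leakage is at most $\rho\le2$. No polynomial-time accountant can be guaranteed to recover any fixed fraction of it unless P = NP.

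This is a worst-case statement over mixtures with growing $d$, and it leaves room for better analyses of particular mixtures. We do not know a closed form for $\kappa(t)$ valid for all $t$. For unequal submodels, the exact approximation threshold lies between $\rho$ and $3$ and remains open.

## A Proofs

### A.1 Two Elementary Bounds

The power series of $f$ shows that $f$ is superadditive on $[0,\infty)$, and that
$$tx\le f(x)\le tx+(\Lambda-t)x^2\le\Lambda x\qquad(0\le x\le1).\tag{5}$$

Suppose $\Pr(i\in S)\le1/d$ for all $i$. Since $\langle g(S),y\rangle^2\le\sum_{i\in S}y_i^2$ for every vector $y$, we have
$$\mathbb E\langle g(S),y\rangle^2\le\|y\|^2/d,\qquad\|\mathbb Eg(S)\|^2\le1/d.\tag{6}$$
The second inequality follows from the first by taking $y=\mathbb Eg(S)$ and applying Jensen's inequality.

### A.2 Proof of Lemma 3.7

*Upper bound in (a).* For $g\ge0$, (5) and (6) give $\chi(g)\le\Lambda\|\mathbb Eg\|^2\le\Lambda/d$.

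*Lower bound in (a).* Let $h\ge0$ be a gradient map for $d$-dropout on $[n]$. Draw $I=(I_1,\dots,I_n)$ uniformly from $[m]^n$, independently of $S$, and let $K=\{j:I_j\in S\}$. Because $|S|=m/d$, the set $K$ has the law of $d$-dropout. For fixed $I$, define
$$g^I_i(S)=\Bigl(\sum_{j:I_j=i}h_j(K)^2\Bigr)^{1/2}.$$
This is a gradient map for $\nu$.

Let $K'$ be the set corresponding to $S'$. Cauchy–Schwarz gives $\langle g^I(S),g^I(S')\rangle\ge\langle h(K),h(K')\rangle$. By superadditivity of $f$,
$$\chi(\nu)\ge\chi(g^I)\ge\sum_j\sum_{p\ge1}\frac{t^p}{p!}\bigl(\mathbb E[h_j(K)^p\mid I]\bigr)^2 .$$
Averaging over $I$ and applying Jensen's inequality gives $\chi(\nu)\ge B(h(K))$. Hence $\chi(\nu)\ge\kappa_d/d\ge\kappa/d$.

*Lower bounds in (2).* Let $q_j=\frac1k(1-\frac1k)^{j-1}$, so that $\sum_{j\ge1}q_j^2=1/(2k-1)$. We use two maps, both with $h(\emptyset)=0$, and let $n\to\infty$.

- For $h(K)=\mathbf 1_{\{\min K\}}$, we have $B\to\Lambda/(2k-1)$.
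- For $h(K)=\mathbf 1_K/\sqrt{|K|}$, we have $B\ge t(\mathbb E\sqrt{|K|})^2/n\to t/k$.

So $\kappa_k\ge\max\{\Lambda/2,t\}$ for every $k$.

*Upper bound in (2).* For any $h\ge0$, sort the numbers $z_i=\mathbb Eh_i^2$ in decreasing order. The sum of any $r$ of them is at most the probability that $K$ meets the corresponding $r$ coordinates, which is $q_1+\dots+q_r$. Summation by parts gives
$$\sum z_i^2\le\sum z_iq_i\le\sum q_i^2 .$$
Also, $\mathbb Eh_i^p\le z_i$ for $p\ge2$. Using (6) for the term $p=1$, we obtain
$$\kappa_k\le t+(\Lambda-t)\frac{k}{2k-1}.$$
Letting $k\to\infty$ finishes the proof. ∎

### A.3 Proof of Lemma 3.8

*The partitions.* For a star $e$ and $x\in[k]^R$, let
$$M(e,x)=\{(u_j,a):j\in[k],\ a\in[A],\ x_{\pi_{u_jv}(a)}=j\}\subseteq U\times[A].$$
Each $r\in[R]$ contributes $2^\ell$ elements, so $|M(e,x)|=A$. List these sets as $M_1,\dots,M_d$, with $J$ copies for each pair $(e,x)$.

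By regularity, a uniform star contains a given $u$ with probability $k/|U|$. Therefore each $b\in U\times[A]$ lies in exactly $d/|U|=\Delta$ of the listed sets. Fix a bijection $\iota_b:\{l:b\in M_l\}\to\Gamma$.

For $s\in\Gamma^{U\times[A]}$, put
$$S_l^s=\{(b,\iota_b(l)+s_b):b\in M_l\},\qquad l\in[d].$$
For every $s$, these $d$ sets partition the parameters into parts of size $A$.

Let $s$ range over a family whose coordinates are uniform and $A$-wise independent. The standard construction gives such a family of polynomial size. For each factor $\mathbb Z_p$ of $\Gamma$, embed $U\times[A]$ in the smallest sufficiently large field of characteristic $p$. Evaluate an independent uniform polynomial of degree less than $A$, and apply a fixed nonzero $\mathbb F_p$-linear functional. The size is polynomial because $A$ and $\Gamma$ are constants.

Given $l$, the $A$ values $\iota_b(l)+s_b$ are independent and uniform. Hence $S^s_l$, for uniform $l$ and $s$, has law $\nu$.

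*The transversal.* Suppose the labels $(a_u)$ and $(r_v)$ satisfy every edge. Let
$$Z=\{(u,a_u):u\in U\}\times\Gamma .$$
The pair $(u_j,a_{u_j})$ belongs to $M(e,x)$ exactly when $j=x_{r_v}$. So every part meets $Z$ exactly once.

*Inequality (3).* If $|S\cap S'|\le1$, then
$$f(\langle g(S),g(S')\rangle)=\sum_if(g_i(S)g_i(S')).$$
Two distinct elements of $S$ have different components in $U\times[A]$. An independent $S'$ therefore contains both with probability at most $1/(|U|\Delta^2)=1/(d\Delta)$. Hence $\Pr(|S\cap S'|\ge2)\le A^2/(dJ)$. On this event we use $f\le\Lambda$. ∎

### A.4 Proof of Lemma 3.9

Let $h(X)$ be a maximizer in the definition of $\Psi(X)$, supported on $X$, and write $h=h(S^\circ)$. Then
$$\mathbb E\Psi(S^\circ)=dB(g(S),h)\le\sqrt{\beta\cdot dB(h)}.$$
It suffices to show that $dB(h)\le\kappa_k$.

A parameter $i$ lies in some class of the frame with probability $k/(|U|\Delta)=k/d$. Otherwise $h_i=0$. By Cauchy–Schwarz,
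$$(\mathbb Eh_i^n)^2\le\frac kd\,\mathbb E\Bigl[\bigl(\mathbb E[h_i^n\mid e,\omega]\bigr)^2\Bigr].$$
Thus $B(h)\le\frac kd\,\mathbb E\,B(h\mid e,\omega)$, where the last $B$ is evaluated under the conditional law.

Fix the frame, and let $\bar h_C$ be the Euclidean norm of $h$ on the class $C$. Then $\bar h$ is a nonnegative gradient map for $k$-dropout on the $kR$ classes. For a conditionally independent copy $h'$,
$$\sum_{i\in C}f(h_ih_i')\le f\Bigl(\sum_{i\in C}h_ih'_i\Bigr)\le f(\bar h_C\bar h_C').$$
So $B(h\mid e,\omega)\le\kappa_k/k$, and $dB(h)\le\kappa_k$ follows. ∎

### A.5 Proof of Lemma 3.10

Give parameter $i$ the weight $w_i=(d\,\mathbb Eg_i(S))^2$, and write $w(X)=\sum_{i\in X}w_i$. From (5) and $g_i^2\le g_i$, for $0\le y\le1$,
$$t\sqrt{w_i}\,y\le F_i(y)\le\sqrt{w_i}\,\bigl(ty+(\Lambda-t)y^2\bigr).\tag{7}$$
In particular, $\Psi(X)\le\Lambda\sqrt{w(X)}$. By (6),
$$\mathbb Ew(S)=d\,\|\mathbb Eg\|^2\le1.$$
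Let $W$ be the total weight of the classes of the frame. Each class is kept with probability $1/k$, so $\mathbb EW\le k$.

Call a class *heavy* if its weight is at least $\theta$, and *light* otherwise. Call a frame *bad* if, for some $r$, two of the classes $C_{r,1},\dots,C_{r,k}$ are heavy.

*Step 1: bad frames are rare.* Fix any labeling of $U$. For $v\in V$, let $p_v$ be the largest fraction of its neighbors whose labels project to one common label. Assigning that label to $v$ shows that $\mathbb E_vp_v\le\zeta$.

Two distinct random neighbors of $v$ have equal projections with probability at most $p_v$. So a uniform star contains a pair with equal projections with probability at most $k^2\zeta$. By averaging, the same bound holds for a random labeling chosen independently of the star.

Now fix $\omega$. Label each $u$ independently, choosing $a$ with probability proportional to the weight of $(u,a,\omega_{u,a})$. If all these weights vanish, choose the label arbitrarily.

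Suppose $(e,\omega)$ is bad, with heavy classes $C_{r,j}$ and $C_{r,j'}$, and suppose $W\le H$. Then the labels of $u_j$ and $u_{j'}$ both project to $r$ with probability at least $(\theta/H)^2$. Therefore
$$(\theta/H)^2\Pr(\text{bad},\ W\le H)\le k^2\zeta .$$
Markov's inequality gives $\Pr(W>H)\le k/H$. By Cauchy–Schwarz and $\mathbb Ew(S)\le1$,
$$\mathbb E[\Psi(S)\mathbf 1_{\rm bad}]\le\Lambda\sqrt{\Pr(\text{bad})}\le\Lambda\sqrt{k/H+k^2H^2\zeta/\theta^2}.\tag{8}$$

*Step 2: coupling.* Use the same frame for $S$ and $S^\circ$. If the frame is not bad, its heavy classes have distinct indices $r$, so $S$ keeps them independently with probability $1/k$. In this case, let $S^\circ$ keep the same heavy classes as $S$, and sample its light classes afresh. On bad frames, sample $S$ and $S^\circ$ independently.

Let $z$ and $z^\circ$ be the total weights of the light classes kept by $S$ and $S^\circ$. Given the frame, they have the same mean. Each is a sum of independent terms, indexed by $r$ for $z$ and by classes for $z^\circ$. So each has conditional variance at most
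$$\frac1k\sum_{C\text{ light}}w(C)^2\le\frac{\theta W}k.$$
Consequently $\mathbb E(z-z^\circ)^2\le4\theta$, and
$$\mathbb E|z-z^\circ|^{1/2}\le(4\theta)^{1/4}.\tag{9}$$

*Step 3: transferring a maximizer.* Suppose the frame is not bad. Let $y$, supported on $S$, attain $\Psi(S)$, and let $\lambda\le1$ be its norm on the light classes. Every parameter in a light class has $w_i<\theta$. By (7), these parameters together contribute at most $t\lambda\sqrt z+\Lambda\sqrt\theta$ to $\Psi(S)$.

Form a feasible vector for $S^\circ$ as follows. Keep $y$ on the heavy classes. On the light classes of $S^\circ$, use the coordinates $\lambda\sqrt{w_i/z^\circ}$, or zero if $z^\circ=0$. By (7), the new light part contributes at least $t\lambda\sqrt{z^\circ}$. Hence
$$\Psi(S)\le\Psi(S^\circ)+t|z-z^\circ|^{1/2}+\Lambda\sqrt\theta .$$
Taking expectations and using (8), (9) and $\Psi\ge0$ proves the lemma. ∎

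### A.6 Proof of Proposition 3.3

*A fourth-moment bound.* Write $L=L_g$. Expanding (1) and applying inclusion–exclusion gives
$$\mathbb E_Q(L-1)^4=\sum_G\mathbb E\prod_{ab\in G}f(\langle g(S_a),g(S_b)\rangle),$$
where $G$ ranges over the graphs on four labeled vertices with no isolated vertex.

Each factor has absolute value at most $\Lambda\langle|g|(S_a),|g|(S_b)\rangle\le\Lambda$, where $|g|$ is taken coordinatewise. Every such graph has at least two edges. Keep the inner products on two edges, and bound the others by $1$.

Put $\mu=\mathbb E|g|$. Two disjoint edges give $\|\mu\|^4$, and two adjacent edges give $\mathbb E\langle|g|,\mu\rangle^2$. Both are at most $d^{-2}$ by (6). Therefore
$$\mathbb E_Q(L-1)^4\le(1+\Lambda)^6d^{-2}.\tag{10}$$

*Rényi DP.* Every fixed real moment of $L$ is bounded independently of $g$ and $\nu$. Indeed, Jensen's inequality gives $\mathbb E_QL^p\le e^{tp(p-1)/2}$ for $p\notin[0,1]$, and $\mathbb E_QL^p\le1$ otherwise. Taylor's theorem gives
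$$\Bigl|L^p-1-p(L-1)-\tfrac{p(p-1)}2(L-1)^2\Bigr|\le C_p|L-1|^3(1+L^{p-3}).$$
By Hölder's inequality and (10),
$$\mathbb E_QL^p=1+\tfrac{p(p-1)}2\chi(g)+O(d^{-3/2}).$$
The two Rényi divergences equal $\frac1{\alpha-1}\log\mathbb E_QL^p$ with $p=\alpha$ and $p=1-\alpha$. In both cases $p(p-1)=\alpha(\alpha-1)$. Since $\chi(g)\le\Lambda/d$, the first claim follows.

*Approximate DP.* For the upper bound, condition on all submodels and participation decisions of the other samples. Take expectations under the dataset without the differing sample. The likelihood ratio of the first $j$ outputs is
$$X_j=X_{j-1}(1-\gamma+\gamma L_{g_j}),\qquad X_0=1,$$
where $g_j$ is determined by the past. Given the past, the new factor has mean $1$ and variance at most $v=\gamma^2\chi(\nu)$. By (10), its third absolute central moment is $O(\gamma^3d^{-3/2})$.

The two values of $\delta$ are $\mathbb E\phi(X_T)$, for $\phi(x)=(x-e^\epsilon)_+$ and $\phi(x)=(1-e^\epsilon x)_+$. Each of these functions is a uniform limit of smooth convex Lipschitz functions whose second derivatives have compact support in $(0,\infty)$. It suffices to treat such a $\phi$.

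Let $Y_1,\dots,Y_T$ be independent lognormal variables with mean $1$ and variance $v$. They also satisfy $\mathbb E|Y_j-1|^3=O(\gamma^3d^{-3/2})$. Put
$$\phi_j(x)=\mathbb E\phi(xY_{j+1}\cdots Y_T).$$
These functions are convex and uniformly Lipschitz, and $x^2\phi_j''(x)$ and $x^3\phi_j'''(x)$ are uniformly bounded. Thus, for $x,y>0$,
$$\Bigl|\phi_j(xy)-\phi_j(x)-x\phi_j'(x)(y-1)-\tfrac12x^2\phi_j''(x)(y-1)^2\Bigr|\le C(1+x)|y-1|^3 .$$
For $y\ge1/2$, this is Taylor's theorem. For $y<1/2$, the left side is $O(1+x)$.

Since $\phi_j''\ge0$ and $\mathbb EX_{j-1}=1$, comparing the $j$th factor with $Y_j$ gives
$$\mathbb E\phi_j(X_j)\le\mathbb E\phi_{j-1}(X_{j-1})+O(\gamma^3d^{-3/2}).$$
If every $g_j$ maximizes $\chi$, as it does for a suitable linear loss, then equality holds up to the same error.

The errors sum to $O(T\gamma^3d^{-3/2})=o(1)$. Finally, $Y_1\cdots Y_T$ is lognormal with mean $1$, and its logarithm has variance $T\log(1+v)=Tv+o(1)$. For this variable, both original choices of $\phi$ give $\delta_G(\epsilon;Tv)+o(1)$. ∎

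### A.7 Proof of Proposition 3.5

We use min-wise hashing (Broder, 1997). Order the parameters uniformly at random, and let $g(S)$ be the coordinate vector of the first element of $S$.

For independent $S$ and $S'$, put $Y=|S\cap S'|/|S|$, so that $\mathbb EY=1/d$. By Jensen's inequality,
$$\Pr\bigl(g(S)=g(S')\bigr)=\mathbb E\frac{|S\cap S'|}{|S\cup S'|}=\mathbb E\frac Y{2-Y}\ge\frac1{2d-1}.$$
Fix an order for which this lower bound holds, and let $q$ be the law of the first element of $S$. Jensen's inequality also gives, for every integer $n\ge1$,
$$\sum_iq_i^n\ge\Bigl(\sum_iq_i^2\Bigr)^{n-1}\ge(2d-1)^{1-n}.$$

Expanding (1) over all graphs $G$ on $[\alpha]$,
$$\mathbb E_QL_g^\alpha=\sum_G\Lambda^{|E(G)|}\prod_{C\text{ component of }G}\ \sum_iq_i^{|C|}.$$
Each term is at least its value for the uniform law on $2d-1$ points. That law corresponds to disjoint splitting into $2d-1$ submodels. ∎

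### A.8 Proof of Proposition 3.6

For $g\ge0$ and an independent copy $g'$, inequality (5) gives
$$t\|\mathbb Eg\|^2\le\chi(g)\le t\|\mathbb Eg\|^2+(\Lambda-t)\,\mathbb E\langle g,g'\rangle^2.\tag{11}$$

*The linear term.* For a unit vector $y$, the largest possible value of $\langle g(S),y\rangle$ is $(\sum_{i\in S}y_i^2)^{1/2}$. Hence
$$\chi_1:=\max_g\|\mathbb Eg\|^2=\Bigl(\max_{w\ge0,\ \sum_iw_i=1}\mathbb E\sqrt{w(S)}\Bigr)^2 .$$
The inner problem is a concave maximization. Unless all listed sets are empty, its value is at least the reciprocal of the list length. It can therefore be solved to any fixed relative accuracy in polynomial time. By (11), $\chi(\nu)\ge t\chi_1$.

*The quadratic term.* We adapt the greedy analysis of Cardinal and Dumeunier (2008). Repeatedly select the parameter contained in the largest probability mass of uncovered submodels, and mark those submodels as covered. Let $q_1\ge q_2\ge\cdots$ be these masses, and put $\chi_2=\sum_jq_j^2$. Mapping each submodel to the coordinate vector of the parameter that first covers it shows that $\chi(\nu)\ge\Lambda\chi_2$.

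Set $p(S)=q_j$ if $S$ is first covered at step $j$, and $p(\emptyset)=0$. For all $i$ and all $\lambda\ge0$,
$$\Pr\bigl(i\in S,\ p(S)\le\lambda\bigr)\le\lambda .$$
To see this, consider the first step whose mass is at most $\lambda$. The submodels with $p(S)\le\lambda$ are exactly those uncovered before that step, and no parameter covers more than $\lambda$ of their mass. If there is no such step, the probability is zero.

As in (6), it follows that
$$\mathbb E\bigl[\langle y,g(S')\rangle^2\,\mathbf 1\{p(S')\le\lambda\}\bigr]\le\lambda\|y\|^2 .$$
By symmetry,
$$\mathbb E\langle g,g'\rangle^2\le2\,\mathbb E\bigl[\langle g(S),g(S')\rangle^2\,\mathbf 1\{p(S')\le p(S)\}\bigr]\le2\,\mathbb Ep(S)=2\chi_2 .$$

Combining these bounds with (11),
$$\chi(\nu)\le t\chi_1+2(\Lambda-t)\chi_2\le3\chi(\nu).$$
The algorithm outputs the middle expression, with $\chi_1$ replaced by a sufficiently accurate upper estimate. ∎
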